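\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbf}
\newcommand{\BH}{{\sf bit$\times$hop}}

\begin{document}

\title{The Fundamental Network-Wide Gain of Memory-Assisted Source Coding on Erd\H{o}s--R\'enyi Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers that remember the past traffic of a server can help to compress its future traffic. Sardari, Beirami and Fekri analyzed one such scheme on an Erd\H{o}s--R\'enyi graph with $N$ nodes. It lowers the \BH\ cost once there are more than $N^{1/g}$ memories, where $g$ is the gain on a single link. We determine what the best protocol achieves. Let the average degree lie between $c\ln N$, with $c>1$, and $N^{o(1)}$. Let $N^a$ memories, $0<a<1$, share data $Y$ with the server, and let high-entropy packets $X$ be delivered one request at a time. Over all interactive network codes with self-delimiting messages, the least cost under random placement is asymptotically the average distance times
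\[
\min_U\big\{H(X|U)+I(X;U|Y)+(1-a)I(X,Y;U)\big\}.
\]
No placement, even one adapted to the graph, does better on more than a vanishing fraction of the server--client pairs. For long blocks of independent copies of $(X,Y)$, the threshold for a network-wide gain is $N^{2-q}$, where $q$ is the symmetric hypercontractivity exponent of the pair. The earlier gain formula is exactly the worst case over sources with a given $g$. For regular parametric sources, the threshold exponent tends to $0$ as the packet and the memory grow, whereas $1/g$ tends to $1$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
Packets from one server are statistically related, so a router that has seen many of them can decode a new one from a shorter description. Sardari, Beirami and Fekri~\cite{SBF11} asked how much traffic a whole network can save in this way. In their scheme the packet travels to a memory node, compressed by an extra factor $g$, and is decoded there and forwarded to the client. For $N^a$ randomly placed memories in an Erd\H{o}s--R\'enyi (ER) graph they obtained the network-wide gain
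\begin{equation}
\label{eq:old}
\max\Big\{1,\ \frac{1}{1/g+1-a}\Big\},
\end{equation}
which has a threshold at $N^{1/g}$ memories. Later work treated routing, placement and power-law graphs for the same scheme~\cite{SBF12,BSF16}.

These are achievability results, and we know of no converse for the problem. A memory could send the client a model and never see the packet. Relays could code, many memories could cooperate, and the client could query them. The operator could also choose the memory locations after inspecting the graph. Is $N^{1/g}$ a limit of the network or of one scheme? Does $g$ alone determine the possible saving? Can a careful placement beat a random one when the servers are spread over the network?

We answer these questions for sparse connected ER graphs. As in~\cite{SBF11}, memorization is already complete and each request is served separately. The optimal cost has a single-letter formula, and random placement attains it. The threshold is set by hypercontractivity, not by $g$. Formula~\eqref{eq:old} is asymptotically optimal when the memory is an unstructured dictionary, but it can miss the threshold by a factor $N^{1-o(1)}$ for the parametric sources that motivated it.

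The information measures in the formula are known. They form the rate region of a three-node triangular network, found by Permuter and Weissman~\cite{PW12}; see~\cite{CPW12} for two-way variants. Our main task is to prove that the whole random graph, with polynomially many memories, can do no better than one triangle. We show that, for a typical server and client, every traffic pattern admits a three-way partition of the nodes that is crossed by a very small share of the traffic. Cuts and embeddings were used to bound total communication in general graphs in~\cite{CRR14,CR15}, and our partition problem is a relative of 0-extension~\cite{CKR05}. Those general methods lose constant or logarithmic factors. Here the gain is itself a constant, so we can afford to lose only a factor $1+o(1)$.

Sec.~\ref{sec:coding} describes the code on a triangle. Sec.~\ref{sec:network} defines the network problem and reduces its converse to a partition problem. Sec.~\ref{sec:gain} proves the main theorem. Sec.~\ref{sec:threshold} derives the threshold and evaluates it on examples.

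\section{Memory-Assisted Source Coding on a Triangle}
\label{sec:coding}
A \emph{source} is a pair $(X,Y)$ of finite-valued random variables with $H(X)>0$. Here $X$ is the requested packet and $Y$ is the memorized data. For a parametric source, $X$ and $Y$ are sequences that are independent given a random parameter. Logarithms are binary. We put $g=H(X)/H(X|Y)$, the Bayesian form of the memorization gain of~\cite{SBF11}.

Consider a server $S$ that knows $(X,Y)$, a memory $\mu$ that knows $Y$, and a client $D$ that knows neither. The links $S\mu$ and $SD$ have length $1$, and the link $\mu D$ has length $1-a$. There are three natural ways to deliver $X$:
\begin{itemize}
\item \emph{End-to-end coding} ignores $\mu$ and costs $H(X)$.
\item \emph{Decoding at the memory}, as in~\cite{SBF11}, costs $H(X|Y)+(1-a)H(X)$.
\item \emph{Splitting} sends a description $U$ through $\mu$, and sends $X$ given $U$ directly.
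\end{itemize}
For example, let $X=(Y,X')$ consist of two independent halves, and let $a=1/2$. The first two methods cost $H(X)$, while splitting with $U=Y$ costs $\frac34H(X)$. The best split costs
\begin{align}
\Phi_a(X,Y)&\triangleq\min_{P_{U|XY}}\big\{H(X|U)+I(X;U|Y)+(1-a)I(X,Y;U)\big\}\label{eq:phi}\\
&=H(X|Y)+\min_{P_{U|XY}}\big\{I(X;Y|U)+(1-a)I(X,Y;U)\big\}\label{eq:wyner}\\
&=H(X)-\max_{P_{U|XY}}\big\{I(U;X)+I(U;Y)-(2-a)I(U;X,Y)\big\}.\label{eq:hc}
\end{align}
The identities follow from the chain rule. The variable $U$ is finite-valued, and the optimum is attained by the usual support lemma. The first two methods correspond to a constant $U$ and to $U=X$.

The minimum in~\eqref{eq:wyner} is the Lagrangian of Wyner's relaxed common information~\cite{Wyner75}. It is additive over independent pairs~\cite[Lemma~2]{SG19}, and hence so is $\Phi_a$. Since $I(X;Y|U)+I(X;U)\ge I(X;Y)$, we also have
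\begin{equation}
\label{eq:cutset}
\Phi_a\ge H(X)-aI(X;Y)\ge(1-a)H(X).
\end{equation}

We need splitting to work on a single packet. The next lemma applies the Poisson method of~\cite{LEG18,LA21}; we include the short argument.

\begin{lemma}
\label{lem:code}
For every $P_{U|XY}$ there is a zero-error code with shared randomness that uses three messages, $S\to\mu$, $\mu\to D$ and $S\to D$, each taken from a fixed prefix-free set. Their expected lengths are at most $R+O(\log(2+R))$, with $R=I(X;U|Y)$, $I(X,Y;U)$ and $H(X|U)$, respectively.
\end{lemma}
\begin{IEEEproof}
The nodes share independent unit-rate Poisson processes on $(0,\infty)$, one for each value $u$. A distribution $\nu$ orders the points $(u,t)$ by $t/\nu(u)$. Given $(x,y)$, the server selects the first point $(U,T)$ in the order of $P(\cdot|x,y)$. Then $U$ has law $P(\cdot|x,y)$, and $T/P(U|x,y)$ is a unit exponential independent of $U$.

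Given the selected point, the other points form Poisson processes with initial intervals removed. On average at most $T/\nu(U)$ of them precede it in the order of $\nu$. Its rank $k_\nu$ therefore satisfies $\mb E[k_\nu|x,y,u]\le1+P(u|x,y)/\nu(u)$. Two applications of Jensen's inequality give
\[
\mb E\log k_\nu\le\mb E\log\frac{P(U|X,Y)}{\nu(U)}+\mb E\log\Big(1+\frac{\nu(U)}{P(U|X,Y)}\Big)\le\mb E\log\frac{P(U|X,Y)}{\nu(U)}+1.
\]
The server sends $\mu$ the rank for $\nu=P_{U|Y=y}$. The memory identifies the point and sends $D$ its rank for $\nu=P_U$, which reveals $U$. The server also sends $D$ a Shannon codeword for $X$ given $U$, preceded by its length. Integers $k\geq 1$ are written in the Elias code, of length $\log k+O(\log(2+\log k))$.
\end{IEEEproof}

\section{Memory Deployment with General Protocols}
\label{sec:network}
A network is a connected graph $G=(V,E)$ on $N$ nodes. A \emph{placement} is a set $\mc M\subset V$ of memories. The server $S$ knows $(X,Y)$, every memory knows $Y$, and the other nodes have no input. All nodes know $G$, $\mc M$, $S$, the client $D$ and the law of the source. They also share randomness independent of the source.

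A \emph{protocol} is a finite sequence of transmissions on prescribed links. Links may be used any number of times, in either direction. Each message is an arbitrary function of the sender's input, its received messages and the shared randomness. Messages are \emph{self-delimiting}: each lies in a prefix-free set determined by the shared randomness and the earlier messages on the same link. Thus silence and timing carry no free information. At the end, $D$ must output $X$.

The cost of a protocol is the expected number of bits sent, summed over all links. Let $\mc F(S,D)$ be the infimum of this cost. The total flow $\mc F$ is the sum of $\mc F(S,D)$ over all clients of one server or, in the multiple-server version, over all ordered pairs. Let $\mc F_0$ be the same sum without memories. The network-wide gain is $\mc F_0/\mc F$.

\begin{definition}
A partition $V=V_S\cup V_\mu\cup V_D$ is \emph{separating} if $S\in V_S$, $D\in V_D$, and $V_D$ contains no memory. For loads $c_e\ge0$ on the edges, its \emph{price} is
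\[
c(V_S,V_D)+c(V_S,V_\mu)+(1-a)\,c(V_\mu,V_D),
\]
where $c(A,B)$ is the total load between $A$ and $B$.
\end{definition}

The following lemma extends the weighted-sum converse for the triangle~\cite{PW12} to unrestricted interaction.

\begin{lemma}
\label{lem:three}
Let $c_e$ be the expected number of bits that a deterministic protocol sends over $e$. Then every separating partition has price at least $\Phi_a(X,Y)$.
\end{lemma}
\begin{IEEEproof}
Let $W_D$ be the messages between $V_S$ and $V_D$, and let $W_\mu$ be those between $V_S$ and $V_\mu$. Let $U=(U_1,U_2,\dots)$ be those between $V_\mu$ and $V_D$, in time order. The concatenated messages on a link form a prefix-free encoding of its transcript. Hence the price is at least $H(W_D)+H(W_\mu)+(1-a)H(U)$.

A message $U_i$ sent from $V_D$ is a function of $(W_D,U_{<i})$. One sent from $V_\mu$ is a function of $(Y,W_\mu,U_{<i})$. Therefore
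\begin{align*}
I(X;U|Y)\le H(U|Y)&\le\sum_{i\text{ from }V_D}I(U_i;W_D|U_{<i})+\sum_{i\text{ from }V_\mu}I(U_i;W_\mu|U_{<i},Y)\\
&\le I(U;W_D)+H(W_\mu).
\end{align*}
Since $X$ is a function of $(W_D,U)$, we have $H(X|U)\le H(W_D|U)$. Add the two bounds and use $I(X,Y;U)\le H(U)$ in~\eqref{eq:phi}.
\end{IEEEproof}

\section{Optimal Gain of Memory Deployment on Random Graphs}
\label{sec:gain}
In the ER graph $G(N,p)$, each pair of nodes is joined independently with probability $p$. Put $\Delta=Np$. We assume throughout that
\begin{equation}
\label{eq:regime}
c_0\ln N\le\Delta\le N^{o(1)},\qquad M=N^{a+o(1)},
\end{equation}
for constants $c_0>1$ and $0<a<1$, where $M$ is the number of memories. Let $\bar d=\log N/\log\Delta$, which tends to infinity. The following hold with probability $1-o(1)$:
\begin{enumerate}
\item Every degree is at most $4\Delta$, by the Chernoff bound.
\item The graph is connected and has diameter $(1+o(1))\bar d$~\cite{CL01}.
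\end{enumerate}
Together they imply that, from any node, all but $o(N)$ nodes are at distance $(1+o(1))\bar d$.

\begin{theorem}
\label{thm:main}
Assume~\eqref{eq:regime} and fix $\epsilon>0$. With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(a)] For every placement of at most $M$ memories, all but $\epsilon N^2$ pairs $(S,D)$ satisfy
\[
\mc F(S,D)\ge(1-\epsilon)\,\bar d\,\Phi_a(X,Y)\qquad\text{for every source.}
\]
If $S$ is fixed in advance and $M$ memories are placed uniformly at random, the same bound holds for all but $\epsilon N$ clients.
\item[(b)] If $M$ memories are placed uniformly at random, all pairs $(S,D)$ satisfy
\[
\mc F(S,D)\le(1+\epsilon)\,\bar d\,\big[\Phi_a(X,Y)+C_a\log(2+H(X))\big]\qquad\text{for every source,}
\]
where $C_a$ depends only on $a$.
\end{itemize}
\end{theorem}

\begin{corollary}
\label{cor:gain}
Assume~\eqref{eq:regime}, and let the source vary with $N$ so that $H(X)\to\infty$. For a fixed server and random placement, $\mc F_0/\mc F=(1+o(1))\,\mc G_a$ in probability, where
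\[
\mc G_a\triangleq\frac{H(X)}{\Phi_a(X,Y)}.
\]
In the multiple-server version, the same holds both for random placement and for the best placement.
\end{corollary}

\emph{Outline of the proof.} By Lemma~\ref{lem:three}, part (a) follows if all loads admit a separating partition of price about $c(E)/\bar d$, where $c(E)$ is the total load. We first show that a subgraph needs many edges for each cycle that it closes and each cluster of memories that it reaches (Lemma~\ref{lem:sparse}). A maximum spanning forest turns this count into a cheap labeling of the nodes (Lemma~\ref{lem:extend}). The count weakens as the subgraph grows, so we label in layers and stop at a random layer. The chance of having stopped offsets the weakening (Lemma~\ref{lem:partition}).

The placement may depend on $G$. We handle this by setting aside a small set $\Pi$ of edges, outside which the graph still looks random.

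\begin{definition}
Let $0<b<1$, let $Z\subset V$, and let $\Pi$ be a set of edges of $G$ with both ends in $Z$. Give weight $\omega=b$ to the nodes of $Z$ and the edges of $\Pi$, and weight $\omega=1$ to all other nodes and edges. For a subgraph $K$ and a node set $O$, put
\[
w_O(K)=\sum_{e\in E(K)}\omega(e)-\sum_{v\in V(K)\setminus O}\omega(v).
\]
Write $\|K\|$ for the number of edges of $K$. For distinct $S,D\notin Z$, call $K$ \emph{rooted} if it contains $S$ and $D$ and each of its components contains at least one of them. Write $w=w_{\{S,D\}}$.
\end{definition}

Let $L=\log\Delta$ and $\Lambda=L^2\Delta$, so that $L\to\infty$ and $\Lambda=\Delta^{1+o(1)}$. Call the pair $(S,D)$ \emph{sparse} if $S,D\notin Z$ and
\begin{equation}
\label{eq:sparse}
(N/s)^{w(K)}\le\Lambda^s\quad\text{for every rooted }K\subset G\text{ with }1\le s=\|K\|\le N.
\end{equation}
From now on $b$ is defined by $N^b=M+2(M+1)\log N$. Thus $b=a+o(1)$.

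\begin{lemma}
\label{lem:sparse}
Let $\mc M(G)$ be any rule that selects $M$ nodes. One can choose $Z\supset\mc M(G)$ and $\Pi$, depending on $G$, so that the expected fraction of pairs that are not sparse is $o(1)$. If $\mc M$ does not depend on $G$, then with $Z=\mc M$ and $\Pi=\emptyset$ each pair outside $\mc M$ is sparse with probability $1-o(1)$, uniformly.
\end{lemma}
\begin{IEEEproof}
We repeatedly use $s^k/k!\le3^s$, and the fact that $s+2$ nodes span at most $3s^2$ pairs.

\emph{Step 1: connected subgraphs.} For a connected graph $C$, let $j(C)=\|C\|-|V(C)|+1$ be its cycle rank. The expected number of connected subgraphs of $G$ with $s$ edges and $v$ nodes is at most
\[
\frac{N^v}{v!}\,\frac{(3s^2)^s}{s!}\,p^s\le(27\Delta)^s(N/s)^{1-j},\qquad j=s-v+1.
\]
There are at most $s$ values of $v$. By Markov's inequality, except with probability $\sum_{s\ge1}(27/L)^s=o(1)$,
\begin{equation}
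\label{eq:cyc}
\sum_{C\subset G\text{ connected},\ \|C\|=s}(N/s)^{j(C)}\le N(L\Delta)^s\qquad\text{for all }1\le s\le N.
\end{equation}
Call $G$ \emph{good} if it satisfies~\eqref{eq:cyc} and has maximum degree at most $4\Delta$.

\emph{Step 2: conditioning on the placement.} We use the presampling and density-restoring decompositions of cryptography and communication complexity~\cite{Unruh07,GPW17,CDGS18}. Fix one of the at most $N^M$ possible placements $\mc M$, and let $\mc E$ be the set of good graphs with $\mc M(G)=\mc M$. As long as $\mb P[\mc E]\ge N^{-M-1}$, choose an inclusion-maximal set $\Pi$ of node pairs with
\[
\mb P[\Pi\subset G\mid\mc E]\ge(2p)^{|\Pi|}.
\]
Such a set exists because the empty set qualifies. Call $\mc C=\mc E\cap\{\Pi\subset G\}$ a \emph{cell}, remove it from $\mc E$, and repeat. Over all placements, the good graphs left outside the cells have probability at most $1/N$. For graphs outside the cells take $Z=\mc M(G)$ and $\Pi=\emptyset$.

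In a cell, maximality gives
\begin{equation}
\label{eq:spread}
\mb P[F\subset G\mid\mc C]\le(2p)^{|F|}\quad\text{for every set }F\text{ of node pairs disjoint from }\Pi.
\end{equation}
Also $(2p)^{|\Pi|}\le p^{|\Pi|}N^{M+1}$, so $|\Pi|\le(M+1)\log N$. Let $Z$ consist of $\mc M$ and the ends of the edges of $\Pi$. Then $|Z|\le N^b$. The graph $(Z,\Pi)$ is constant on the cell and is a subgraph of a good graph.

\emph{Step 3: counting in a cell.} Fix a cell, distinct nodes $S,D\notin Z$, and $1\le s\le N$. For $0\le t\le s$ define
\[
\sigma_t=\frac1N\sum_{C\subset(Z,\Pi)\text{ connected},\ \|C\|=t}(N/s)^{1-b+bj(C)}.
\]
There are at most $4^t$ plane trees with $t$ edges, so $(Z,\Pi)$ contains at most $N^b(16\Delta)^t$ trees with $t$ edges. They contribute at most $(16\Delta)^t$ to $\sigma_t$. If $j(C)\ge1$, then $1-b+bj(C)\le j(C)$ and $1\le N/s\le N/t$. By~\eqref{eq:cyc}, these graphs contribute at most $(L\Delta)^t$, and there are none when $t=0$. Hence $\sigma_t\le(2L\Delta)^t$ for large $N$.

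Consider a potential rooted subgraph $K$ with $s$ edges. It has at most $s+2$ nodes. Suppose that it has $\ell$ nodes outside $Z\cup\{S,D\}$ and $f$ edges outside $\Pi$. Let $C_1,\dots,C_k$ be the components of $(V(K)\cap Z,\,E(K)\cap\Pi)$, with $t_i=\|C_i\|$. Then $f+\sum_it_i=s$ and
\[
w(K)=f-\ell-k+\sum_{i=1}^k\big(1-b+bj(C_i)\big).
\]
We specify $K$ by its $\ell$ nodes, an ordered list of the $C_i$, and its $f$ edges. This counts each $K$ exactly $k!$ times. By~\eqref{eq:spread}, the parameters $(\ell,k,t_1,\dots,t_k)$ contribute to $\mb E[\sum_{K\subset G}(N/s)^{w(K)}\mid\mc C]$ at most
\[
\frac{N^\ell}{\ell!}\,\frac{N^k\prod_i\sigma_{t_i}}{k!}\,\frac{(3s^2)^f(2p)^f}{f!}\Big(\frac Ns\Big)^{f-\ell-k}
=\frac{s^\ell}{\ell!}\,\frac{s^k}{k!}\,\frac{s^f}{f!}\,(6\Delta)^f\prod_i\sigma_{t_i}\le(54L\Delta)^s.
\]
Since $\ell,k\le s$, there are at most $(s+1)^24^s\le16^s$ choices of parameters. By Markov's inequality, \eqref{eq:sparse} fails with conditional probability at most $\sum_{s\ge1}(864/L)^s=o(1)$. Only $o(N^2)$ pairs meet $Z$, so the first claim follows.

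For the second claim, apply Step 3 without conditioning. Then~\eqref{eq:spread} is immediate, $\sigma_0\le1$, and $\sigma_t=0$ for $t\ge1$.
\end{IEEEproof}

We build the partition from labels. A \emph{label} consists of a \emph{side}, $S$ or $D$, and a \emph{flag}, $0$ or $1$. A node with flag $1$ is \emph{flagged}, and all nodes of $Z$ will be flagged. The \emph{length} of an edge is determined by the labels of its ends:
\[
\delta(e)=\begin{cases}
0&\text{if the labels are equal,}\\
1-b&\text{if the sides are equal and the flags differ,}\\
b&\text{if the sides differ and both ends are flagged,}\\
1&\text{otherwise.}
\end{cases}
\]

We also distribute $w_O$ over the edges. Suppose that every component of a graph $K$ meets $O$, and call the nodes of $O$ \emph{roots}. Take a spanning forest of $K$ with exactly one root in each tree. Give a forest edge $e$ with child $v$ the \emph{charge} $\gamma(e)=\omega(e)-\omega(v)$, and give every other edge the charge $\gamma(e)=\omega(e)$. Then
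\begin{equation}
\label{eq:charge}
w_O(K)=\sum_{e\in E(K)}\gamma(e).
\end{equation}
Forest edges have charge $0$ or $1-b$, because edges of $\Pi$ have both ends in $Z$. The other edges have charge $b$ or $1$. In particular, $w_O(K)$ is either $0$ or at least $\beta\triangleq\min\{b,1-b\}$.

\begin{lemma}
\label{lem:extend}
Let $O$ meet every component of a subgraph $R$. Suppose that the nodes of $O$ are labeled, with $O\cap Z$ flagged, and that $w_O(Q)\le\eta\|Q\|$ for every connected $Q\subset R$ that meets $O$, where $\eta\geq0$. Then for all loads $c$, the labels extend to $R$, with $V(R)\cap Z$ flagged, so that
\[
\sum_{e\in E(R)}c_e\delta(e)\le\eta\sum_{e\in E(R)}c_e.
\]
\end{lemma}
\begin{IEEEproof}
There are finitely many labelings, so by continuity we may assume that the loads are positive and distinct. Contract $O$ to one node and take a maximum-load spanning tree. In $R$ this is a forest with one root in each tree, and we use it to define the charges. We need two standard properties. A non-forest edge is the lightest edge of its fundamental cycle in the contracted graph. The root path of a node maximizes the least load among all paths from that node to $O$.

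For $\lambda>0$, keep the edges of load at least $\lambda$, and let $R_\lambda$ be the union of the resulting components that meet $O$. By the second property, $R_\lambda$ contains the root path of each of its nodes. So~\eqref{eq:charge} holds for $R_\lambda$ with the same charges. Let $\lambda(e)$ be the largest $\lambda$ with $e\in R_\lambda$. Then
\begin{equation}
\label{eq:integral}
\sum_e\gamma(e)\lambda(e)=\int_0^\infty w_O(R_\lambda)\,d\lambda\le\eta\int_0^\infty\|R_\lambda\|\,d\lambda\le\eta\sum_ec_e.
\end{equation}

Give each node the side of its root. Whenever $v$ is the first node of $Z$ on the forest path from an unflagged root to $v$, \emph{mark} the lightest edge of that path. Flag a node if its root is flagged or its root path contains a marked edge. This flags all of $V(R)\cap Z$.

Among forest edges, only marked edges can have positive length, and that length is $1-b$. Suppose that $e'$ was marked because of $v$, and let $e$ be the forest edge entering $v$. The parent of $v$ is not in $Z$, so $\gamma(e)=1-b$. Also $\lambda(e)\ge c_{e'}$. Different nodes $v$ give different edges $e$. Hence the forest terms on the left of~\eqref{eq:integral} pay for all forest edges.

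Now let $e=uv$ be a non-forest edge with $\delta(e)>0$. We have $\delta(e)\le\omega(e)=\gamma(e)$, since both ends of an edge of $\Pi$ are flagged. It remains to show that $\lambda(e)=c_e$. For this it suffices that every edge on the root path of one end is heavier than $e$. If $u$ and $v$ have different roots, both root paths lie on the fundamental cycle of $e$, and we are done. Otherwise their flags differ; say $u$ is flagged. Then some marked edge $e'$ lies on the root path of $u$ but not on that of $v$. The edge $e'$ and the edges between it and $u$ lie on the fundamental cycle, so they are heavier than $e$. The edges between the root and $e'$ are heavier than $e'$ by the marking rule.
\end{IEEEproof}

\begin{lemma}
\label{lem:partition}
Fix $\epsilon>0$ and let $N$ be large. Suppose that $G$ has maximum degree at most $4\Delta$, that $\mc M\subset Z$, and that $(S,D)$ is sparse. Then for all loads $c$ there is a separating partition of price at most $(1+\epsilon)\,c(E)/\bar d$.
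\end{lemma}
\begin{IEEEproof}
Fix a small constant $\xi>0$ and put
\[
\Gamma=\frac{3\Lambda}{\xi},\qquad d_*=\frac{\log N}{\log\Gamma},\qquad J=\lfloor(1-\xi)d_*\rfloor,\qquad\alpha_j=(1-\xi)(d_*-j-1).
\]
Then $d_*=(1+o(1))\bar d$, and $\alpha_j\to\infty$ uniformly for $0\le j\le J$. Let $\varphi_j(K)=\alpha_jw(K)-\|K\|$. If $K$ is rooted and $\|K\|\le\Gamma^{j+1}$, then~\eqref{eq:sparse} gives $(d_*-j-1)w(K)\le\|K\|$. Since also $w(K)\ge0$, such a $K$ satisfies
\begin{equation}
\label{eq:pot}
-\|K\|\le\varphi_j(K)\le-\xi\|K\|.
\end{equation}

\emph{Step 1: layers.} We alternate between taking a neighborhood and taking a closure, in the spirit of the closures of Shelah and Spencer~\cite{SS88}. Let $A_0$ be the edgeless graph on $\{S,D\}$. By~\eqref{eq:pot} it maximizes $\varphi_0$ among rooted subgraphs with at most $\Gamma$ edges.

Suppose that $j<J$ and that $A_j$ is rooted with $\|A_j\|\le\Gamma^j$. Form $B$ by adding to $A_j$ all edges of $G$ that meet $V(A_j)$. Then $\|B\|\le4\Delta(\Gamma^j+2)\le\xi\Gamma^{j+1}$. Let $A_{j+1}$ maximize $\varphi_{j+1}$ among rooted subgraphs that contain $B$ and have at most $\Gamma^{j+2}$ edges. By~\eqref{eq:pot},
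\[
-\xi\|A_{j+1}\|\ge\varphi_{j+1}(A_{j+1})\ge\varphi_{j+1}(B)\ge-\|B\|.
\]
So $\|A_{j+1}\|\le\Gamma^{j+1}$, and the construction continues. Every rooted $K$ with $A_j\subset K\subset A_{j+1}$ was thus a competitor when $A_j$ was chosen, and so
\begin{equation}
\label{eq:closed}
\alpha_j\big(w(K)-w(A_j)\big)\le\|K\|-\|A_j\|.
\end{equation}
For large $N$ we have $\alpha_j\beta>2$. Hence adding one or two edges that meet $V(A_j)$ cannot raise $w$ by $\beta$ or more. For $j<J$ this has three consequences:
\begin{itemize}
\item $A_j$ is an induced subgraph of $G$.
\item Each outside neighbor $v$ of $V(A_j)$ has exactly one neighbor in $V(A_j)$, which we call its \emph{anchor}.
\item The edge from $v$ to its anchor has weight $\omega(v)$. In particular, if $v\in Z$, this edge is in $\Pi$ and the anchor is in $Z$.
\end{itemize}

\emph{Step 2: labeling a layer.} Give $S$ the label $(S,0)$ and $D$ the label $(D,0)$. Suppose that $V(A_j)$ is labeled, with its nodes in $Z$ flagged. Let $R_j$ be $A_{j+1}$ with the nodes of $A_j$ deleted, and let $O$ be the set of outside neighbors of $V(A_j)$. As $A_{j+1}$ is rooted, $O$ meets every component of $R_j$. Give each node of $O$ the label of its anchor. This flags $O\cap Z$.

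Let $Q\subset R_j$ be connected, with $k\ge1$ nodes in $O$. Apply~\eqref{eq:closed} to the union of $A_j$, $Q$ and the $k$ anchor edges. This gives
\[
\alpha_jw_O(Q)\le\|Q\|+k.
\]
A spanning forest of $Q$ with one root in each tree omits at least $k-1$ edges, so $w_O(Q)\ge\beta(k-1)$ by~\eqref{eq:charge}. If $w_O(Q)>0$, then also $w_O(Q)\ge\beta$, and hence $k\le2w_O(Q)/\beta$. In either case, for large $N$,
\[
w_O(Q)\le\frac{\|Q\|}{\alpha_j-2/\beta}\le\frac{\|Q\|}{(1-2\xi)(d_*-j-1)}.
\]
Lemma~\ref{lem:extend} now labels $R_j$ so that
\begin{equation}
\label{eq:layer}
\sum_{e\in E(R_j)}c_e\delta(e)\le\frac{c(E(R_j))}{(1-2\xi)(d_*-j-1)}.
\end{equation}

\emph{Step 3: random stopping.} Choose $\tau$ uniformly from $\{0,\dots,J-1\}$. Keep the labels on $V(A_\tau)$, and give every other node the label $(S,1)$. By Step 1, each edge of $G$ is of one of three kinds.
\begin{itemize}
\item It is an anchor edge leaving $V(A_j)$ for a unique $j<J$. Its length is zero unless $\tau=j$, which has probability $1/J$.
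\item It lies in $R_j$ for a unique $j\le J-2$. It keeps its length from Step 2 if $\tau>j$, and has length zero otherwise. Here $\mb P[\tau>j]\le(d_*-j-1)/J$.
\item Both ends lie outside $V(A_{J-1})$, and its length is zero.
\end{itemize}
The factor $d_*-j-1$ cancels the one in~\eqref{eq:layer}. Therefore
\[
\mb E\sum_{e\in E}c_e\delta(e)\le\frac{c(E)}{(1-2\xi)J}.
\]

\emph{Step 4: the partition.} Put the nodes labeled $(S,0)$, $(D,1)$ and $(D,0)$ in $V_S$, $V_\mu$ and $V_D$, respectively. Put the whole class $(S,1)$ in $V_S$ with probability $b$, and in $V_\mu$ otherwise. All memories are flagged, so the partition is separating.

Suppose first that the edges between $V_\mu$ and $V_D$ are priced at $1-b$ per unit load. An edge with equal sides and different flags then has expected unit price $1-b$. An edge between $(S,1)$ and $(D,1)$ has expected unit price $b$. Equal labels cost nothing, and no edge costs more than $1$. So each edge has expected unit price at most $\delta(e)$. Replacing $1-b$ by $1-a$ changes the price by a factor $1+o(1)$. Since $J=(1-\xi+o(1))\bar d$, some outcome has the required price when $\xi$ is small enough.
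\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(a)]
Call a pair \emph{bad} for a placement if the conclusion of Lemma~\ref{lem:partition} fails for it. This notion does not involve the source. Adding memories keeps bad pairs bad, so it suffices to consider placements of exactly $M$ nodes.

Let $\mc M(G)$ be a placement with the most bad pairs. By Lemmas~\ref{lem:sparse} and~\ref{lem:partition}, its expected number of bad pairs is $o(N^2)$. By Markov's inequality, with probability $1-o(1)$ every placement has at most $\epsilon N^2$ bad pairs. For a fixed server and a random placement, $S\notin\mc M$ with probability $1-o(1)$. Conditioning on $\mc M$ and using the second claim of Lemma~\ref{lem:sparse}, we find in the same way that at most $\epsilon N$ clients are bad.

Take a pair that is not bad, any source and any protocol. Fix the shared randomness at a value for which the protocol is correct and its cost is at most the average. Let $c$ be the resulting loads. Lemma~\ref{lem:three} gives $\Phi_a\le(1+\epsilon)c(E)/\bar d$, and so $c(E)\ge(1-\epsilon)\bar d\,\Phi_a$.
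\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}(b)]
Let $d_{\max}$ be the diameter, and put
\[
t=\Big\lfloor\frac{\log(M/(2\ln N))}{\log(4\Delta+1)}\Big\rfloor=(a+o(1))\bar d.
\]
Every node is within $t$ hops of the ball of radius $d_{\max}-t$ around $D$. This ball therefore has at least $N(4\Delta+1)^{-t}\ge2N\ln N/M$ nodes. A random placement misses it with probability at most $N^{-2}$. Thus, with probability $1-o(1)$, every client has a memory $\mu$ within $(1-a+o(1))\bar d$ hops.

Use Lemma~\ref{lem:code} with an optimal $U$, and forward its three messages along shortest paths. The two paths from $S$ have at most $(1+o(1))\bar d$ hops. Since $\Phi_a\le H(X)$, each of the three rates is at most $H(X)/(1-a)$. This bounds the logarithmic terms.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:gain}]
Let $S$ and $D$ be at distance $d$. Without memories, the boundaries of the balls of radii $0,\dots,d-1$ around $D$ are disjoint cuts, and each must carry $H(X)$ bits. A Shannon code costs at most $d(H(X)+1)$. Hence $\mc F_0$ is $(1+o(1))\bar dH(X)$ per pair on average. By~\eqref{eq:cutset}, the logarithmic term in Theorem~\ref{thm:main}(b) is $o(\Phi_a)$. So $\mc F$ is $(1+o(1))\bar d\,\Phi_a$ per pair on average.
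\end{IEEEproof}

\section{The Memory Threshold and Examples}
\label{sec:threshold}
Since $\Phi_a$ is additive, $\mc G_a$ is unchanged when $(X,Y)$ is replaced by independent copies of itself. By Corollary~\ref{cor:gain}, for a fixed source $\mc G_a$ is therefore the limiting network-wide gain on long blocks of independent copies. The results of this section are statements about this limit.

Let $q(X,Y)$ be the least $q\in[1,2]$ such that
\begin{equation}
\label{eq:hyper}
\mb E[f_1(X)f_2(Y)]\le\|f_1(X)\|_q\,\|f_2(Y)\|_q\quad\text{for all }f_1,f_2\ge0.
\end{equation}
This is the symmetric hypercontractivity exponent of the pair~\cite{AG76}.

\begin{theorem}
\label{thm:threshold}
Let $0<a<1$.
\begin{itemize}
\item[(a)] $\mc G_a>1$ if and only if $a>2-q(X,Y)$.
\item[(b)] Every source satisfies
\[
\max\Big\{1,\frac1{1/g+1-a}\Big\}\le\mc G_a\le\frac1{a/g+1-a}.
\]
For each $1<g<\infty$ the upper bound is attained, and the lower bound is approached by sources whose memorization gains tend to $g$.
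\item[(c)] Let $\theta$ have a density with bounded support in $\mathbb R^k$ and finite differential entropy. For each $n$, let $X$ and $Y$ be independent given $\theta$. Assume that $\theta$ can be estimated from each of them with mean squared error $O(1/n)$, and that $I(\theta;X)\le\frac k2\log n+O(1)$. Then, uniformly in $a$,
\[
I(X;Y)=\frac k2\log n+O(1),\qquad H(X)-\Phi_a=a\,\frac k2\log n+O(1).
\]
In particular, $2-q(X,Y)=O(1/\log n)$.
\end{itemize}
\end{theorem}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(a)]
Nair~\cite{Nair14} showed that~\eqref{eq:hyper} holds if and only if $I(U;X)+I(U;Y)\le qI(U;X,Y)$ for all $U$; see also~\cite{CC09} and~\cite[Theorem~2]{BG15}. By~\eqref{eq:hc}, $\Phi_a=H(X)$ exactly when this holds for $q=2-a$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(b)]
The lower bound comes from a constant $U$ and from $U=X$. The upper bound is~\eqref{eq:cutset}. It is attained with $U=Y$ when $X=(Y,X')$ and $X'$ is independent of $Y$.

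To approach the lower bound, let $Y=(Y_1,\dots,Y_{2^h})$ be a dictionary of independent uniform $n$-bit words, with $h=\lfloor n/g\rfloor$. Let $X$ be a uniformly chosen entry. The expected multiplicity of $X$ in $Y$ is at most $2$, so $H(X)=n$ and $h-1\le H(X|Y)\le h$.

Put $q=2-a$ and $r=q/(q-1)$. Rosenthal's inequality~\cite{Rosenthal70} states that independent $\zeta_i\ge0$ satisfy $\mb E(\sum\zeta_i)^r\le C_r\max\{(\sum\mb E\zeta_i)^r,\sum\mb E\zeta_i^r\}$. Apply it to $\mb E[f_1(X)|Y]=2^{-h}\sum_if_1(Y_i)$, and use $\|f_1\|_r\le2^{n(1/q-1/r)}\|f_1\|_q=2^{an/q}\|f_1\|_q$. This gives
\[
\big\|\mb E[f_1(X)|Y]\big\|_r\le C\max\big\{\|f_1\|_1,\ 2^{-h/q}\|f_1\|_r\big\}\le\kappa\|f_1\|_q,\qquad\kappa=C\,2^{(an-h)^+/q},
\]
where $C$ depends only on $a$. By H\"older's inequality, $\mb E[f_1(X)f_2(Y)]\le\kappa\|f_1\|_q\|f_2\|_q$.

Given $U=u$, take $f_1=(P_{X|u}/P_X)^{1/q}$ and $f_2=(P_{Y|u}/P_Y)^{1/q}$. Both have norm $1$, so Jensen's inequality gives
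\[
\mb E\Big[\log\frac{f_1f_2\,P_{XY}}{P_{XY|u}}\ \Big|\ U=u\Big]\le\log\kappa.
\]
Averaging over $u$ yields $I(U;X)+I(U;Y)-qI(U;X,Y)\le q\log\kappa$. By~\eqref{eq:hc},
\[
\Phi_a\ge\min\{n,\ h+(1-a)n\}-O(1).
\]
Divide by $n$ and let $n\to\infty$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:threshold}(c)]
Let $\hat\theta(X)$ and $\tilde\theta(Y)$ be the estimators. Rounding each coordinate, put
\[
U=\lfloor\sqrt n\,\tilde\theta(Y)\rfloor,\qquad U'=\lfloor\sqrt n\,\theta\rfloor,\qquad U''=\lfloor\sqrt n\,\hat\theta(X)\rfloor.
\]
Bounded support and finite differential entropy give $H(U')=\frac k2\log n+O(1)$. The differences $U-U'$ and $U-U''$ are integer vectors with bounded second moments, so their entropies are $O(1)$. Hence $H(U)=\frac k2\log n+O(1)$ and $H(U|X)=O(1)$. The first claim now follows from $I(X;U)\le I(X;Y)\le I(X;\theta)$.

Since $U$ is a function of $Y$, the expression maximized in~\eqref{eq:hc} equals $aH(U)-H(U|X)$. With~\eqref{eq:cutset} this proves the second claim. The last claim then follows from part (a).
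\end{IEEEproof}

Part (c) covers packets of $n$ symbols and memories of $m\ge n$ symbols from a memoryless source with a Dirichlet prior. It also covers Markov sources of fixed order with a bounded prior density and transition probabilities bounded away from zero. Empirical frequencies serve as the estimators, and the bound on $I(\theta;X)$ is the classical redundancy bound~\cite{KT81}. For these sources $1/g\to1$, so for any fixed $a<1$ and large $n$, decoding at a memory saves nothing. Splitting removes the fraction $a$ of the redundancy $\frac k2\log n$ of universal coding. A nearby memory sends the client a quantized model, and the server sends the packet directly, compressed with that model.

We close with two numerical examples. First, let $X$ be a uniform bit, and let $Y$ be $X$ flipped with probability $\pi<1/2$. Then $q=2-2\pi$ by Bonami's inequality~\cite{Bonami70}, so the threshold is $N^{2\pi}$. The value $g=1.25$ used in~\cite{SBF11} corresponds to $\pi\approx0.243$. The threshold is then about $N^{0.486}$, whereas~\eqref{eq:old} places it at $N^{0.8}$.

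Second, take a memoryless source on $256$ letters with the Jeffreys prior. The counts of a fixed letter in $X$ and in $Y$ have correlation
\[
\varrho=\sqrt{\frac{nm}{(n+128)(m+128)}}.
\]
Expanding~\eqref{eq:hyper} to second order around constant functions gives $q\ge1+\varrho$. For $n=2^{10}$ and $m=2^{23}$, the threshold is therefore below $N^{0.06}$. On the other hand, the mean entropy per letter is $\psi(129)-\psi(3/2)>4.81$ nats, where $\psi$ is the digamma function. Hence $1/g>4.81/\ln256>0.86$, and decoding at a memory needs more than $N^{0.86}$ memories.

Three restrictions remain. We do not charge for memorization. The converse for arbitrary placements concerns most server--client pairs, so it does not cover a placement designed around one server. Finally, we do not allow joint coding across different requests, which can help in some undirected networks~\cite{ZLL26}.

\end{document}
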